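# How Much Coherence Forces Simplicity? A Sharp Threshold for the Flattest Minima of Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The flattest minima of a two-layer ReLU network can either memorize or generalize. On the Boolean cube, Chang and Khanna used the coherence of the per-example Hessians to distinguish memorizing solutions from a hand-built family whose neurons detect conjunctions of input bits. We ask whether coherence *forces* this structure, and find a sharp threshold. For $n$ random inputs in dimension $d$ and arbitrary labels, every neuron of every flattest interpolator that fires on more than $d+O(\log^2 n\log d)$ examples is exactly a conjunction, on the entire cube. Both terms are necessary. When $\log^2 n\log d=o(d)$, it follows that per-example coherence above $(1/2+\varepsilon)d$ guarantees vanishing test error after pruning, at any width, and the constant $1/2$ is optimal. The main ingredient is a new bound on the number of vertices in a facet of a random $\pm1$ polytope.

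## 1 Introduction

Flat minima are often credited with the generalization of overparameterized networks, but flatness alone can say very little. Wen et al. (2023) showed that for XOR on the Boolean cube, a two-layer ReLU network with biases attains the smallest possible Hessian trace both at a perfect four-neuron solution and at a solution that memorizes the training set. Chang and Khanna (2025) proposed to distinguish such minima by the coherence measure of Dexter et al. (2024). They observed that memorizing solutions have a diagonal coherence matrix. They also built a family of equally flat $(C,r)$-generalizing solutions, in which each neuron detects one pattern of $C$ input bits and the coherence is of order $n/2^C$.

These computations go from a chosen network to its coherence. To read coherence as evidence of simplicity, one needs the opposite direction. *Must a coherent flattest minimum be built from conjunctions, and how much coherence does this take?* The answer is not apparent, because the Hessians see the network only at the training points. A neuron with $d+1$ free parameters could be shared by many examples by accident and behave very differently elsewhere.

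We show that accidental sharing stops almost immediately after $d$ examples. Beyond that point, the neurons used by Chang and Khanna are the only ones possible.

**Contributions.** Our results hold for all widths and do not depend on the training algorithm.

- **Facets of random sign polytopes.** With high probability, every facet of the convex hull of $n$ random vertices of the cube either lies in a facet of the cube or contains at most $d+O(\log^2 n\log d)$ of the points.
- **Rigidity of shared neurons.** In a flattest interpolator, a neuron that fires on more examples than this is exactly a conjunction. This holds for all labelings at once.
- **Matching lower bound.** The threshold is at least $\max\{d-2,\ \log^2 n\log d/400\}$, already for XOR.
- **A sharp coherence threshold.** Per-example coherence $d/2$ separates flattest minima that must contain a generalizing subnetwork from those that need not.
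- **The most coherent minimum.** From $(4+\varepsilon)d$ XOR examples, maximizing total coherence among flattest minima recovers the four-neuron solution exactly. For majority, no flattest minimum has coherence above $(1/2+o(1))d$.

## 2 Background

**Model.** The inputs $x_1,\dots,x_n$ are independent and uniform on $\{-1,1\}^d$, with $n>d$. The labels are $y_i\in\{-1,1\}$, and XOR means $y=x[1]x[2]$. Write $L=\log n$ and $R=\sqrt{d+1}$. Limits are taken as $d\to\infty$, and "with high probability" means with probability $1-o(1)$. The network is

$$f(x)=\sum_j v_j\,\mathrm{ReLU}(h_j(x)),\qquad h_j(x)=w_j\cdot x+b_j .$$

Neuron $j$ has *active set* $F_j=\{i:h_j(x_i)>0\}$, and it is *live* if $F_j\neq\emptyset$. A *subnetwork* is obtained by deleting neurons. The *test error* is $\Pr(yf(x)\le0)$.

**Flatness.** Let $g_i$ be the gradient of $f(x_i)$ in all parameters, with $\mathrm{ReLU}'(0)=0$. Put $H_i=g_ig_i^\top$ and $H=\frac1n\sum_iH_i$. At an interpolator with nonzero preactivations, $H_i$ is the Hessian of $\frac12(f(x_i)-y_i)^2$. An interpolator is *flattest* if it minimizes $\operatorname{Tr}H$ among interpolators of all widths.

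**Definition 1 (Coherence).** Following Dexter et al. (2024), let $S_{ii'}=\sqrt{\operatorname{Tr}(H_iH_{i'})}$ and $\sigma=\lambda_{\max}(S)/\max_i\lambda_{\max}(H_i)$. We define the *coherence of example $i$* as the corresponding row sum,

$$\sigma_i=\frac{\sum_{i'}S_{ii'}}{\max_{i'}\lambda_{\max}(H_{i'})}.$$

Since $S$ is nonnegative, $\min_i\sigma_i\le\sigma\le\max_i\sigma_i$.

**Definition 2 (Conjunction).** A *subcube* of codimension $C$ is obtained by fixing $C$ coordinates. A neuron is a *conjunction* if, on all of $\{-1,1\}^d$, the function $\mathrm{ReLU}(h_j)$ is a positive multiple of the indicator of a subcube.

The weights of a conjunction vanish outside its fixed coordinates. The $(C,r)$-solution of Chang and Khanna has one conjunction for each pattern $e\in\{-1,1\}^C$, with preactivation $r(\sum_{k\le C}e_kx[k]-C+1)$ and output weight $e_1e_2/r$. We always take the flattest scale $r=\sqrt R$.

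## 3 Main Results

### 3.1 Flattest Minima and Faces of the Data Polytope

We start from the equality case of the trace bound of Wen et al. (2023), and record what it implies for $S$.

**Lemma 3.1 (Flattest interpolators).** An interpolator is flattest if and only if $h_j(x_i)=Ry_iv_j$ for all $j$ and all $i\in F_j$. In that case $\lambda_{\max}(H_i)=2R$ for every $i$, and the masses $\mu_j=Rv_j^2$ satisfy

$$\sum_{j:\,i\in F_j}\mu_j=1,\qquad \frac{S_{ii'}}{2R}=\kappa_{ii'}\sum_{j:\,i,i'\in F_j}\mu_j,\qquad \kappa_{ii'}=\frac12+\frac{x_i\cdot x_{i'}+1}{2R^2}\in(0,1].\tag{1}$$

A live neuron therefore attains its maximum over the training set at every example on which it fires. Its active set is a face of $\operatorname{conv}\{x_1,\dots,x_n\}$, and high coherence requires large faces. Faces of the cube supply some. The next theorem shows that there are no others.

**Theorem 3.2 (Large faces come from the cube).** There is an absolute constant $A$ with the following property. Put

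$$K=d+\lceil A\log^2n\,\log d\rceil .$$

For all sufficiently large $d$ and all $n>d$, with probability at least $1-2/d^2$, every affine function that is nonpositive at all samples and vanishes at more than $K$ of them is nonpositive on the whole cube.

**Discussion.** Every facet contains at least $d$ samples. For polynomial $n$, each facet not inherited from the cube is thus a simplex up to $O(\log^3d)$ extra vertices. The difficulty is that facets are selected from $\binom nd$ candidate hyperplanes, and a hyperplane such as $\sum_kx[k]=t$ may contain far more than $d$ samples. The proof compares the mass of a hyperplane with the mass beyond it, which the sample has to miss. See Appendices C.3–C.6.

### 3.2 Rigidity of Shared Neurons

**Theorem 3.3 (Rigidity).** On the event of Theorem 3.2, for every labeling and every flattest interpolator, each neuron with $|F_j|>K$ is a conjunction.

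No sparsity or norm constraint is assumed. We next show that both terms in $K$ are needed.

**Theorem 3.4 (Lower bound).** Let the labels be XOR and let $5d\le n\le\exp(d^{0.9})$. With high probability, some flattest interpolator has a neuron that is not a conjunction and satisfies

$$|F_j|\ge\max\{d-2,\ \tfrac1{400}\log^2n\,\log d\}.$$

**Discussion.** In this range, the rigidity threshold has order exactly $d+\log^2n\log d$. It is $(1+o(1))d$ when

$$\log^2n\,\log d=o(d),\tag{2}$$

and it is much larger than $d$ once $\log^2n\log d\gg d$. The term $d$ comes from the free parameters of a neuron. The other term comes from the choice of coordinates: some pattern on about $\log_2 n$ bits is absent from the sample, although the patterns adjacent to it are common. The proofs are in Appendices C.7 and C.8.

### 3.3 From Coherence to Simplicity

In (1), the factor $\kappa_{ii'}$ is close to $1/2$ for distinct examples. The threshold $d$ for active sets therefore becomes a threshold $d/2$ for coherence.

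**Theorem 3.5 (Sharp coherence threshold).** Assume (2) and fix $\varepsilon\in(0,1/2]$.

1. **Above the threshold.** Let the pairs $(x_i,y_i)$ be i.i.d., with an arbitrary conditional law of $y$ given $x$. With high probability, the following holds for every flattest interpolator and every $\tau\ge(1/2+\varepsilon)d$. If $\beta$ is the fraction of examples with $\sigma_i<\tau$, then greedy pruning on the training set gives a subnetwork $f^\circ$ of conjunctions with
$$\Pr\big(yf^\circ(x)\le0\big)\le2\beta+O\!\left(\frac{\log^2n\,\log d}{\varepsilon\tau}\right).$$

2. **Below the threshold.** Let the labels be XOR, let $C\ge2$, and suppose $\varepsilon d\le n2^{-C}\le(1-\varepsilon)d$. With high probability, there is a flattest interpolator with $\sigma_i=(1/2+o(1))\,n2^{-C}$ for every $i$, all of whose subnetworks have test error at least $1/2-o(1)$. Its matrices $H_1,\dots,H_n$ are identical to those of the $(C,r)$-solution.

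**Discussion.** The bound in part 1 is $2\beta+o(1)$ throughout the range (2). Taking $n2^{-C}$ close to $d$ in part 2 shows that $1/2$ cannot be replaced by a smaller constant. Part 2 also shows that, for these sample sizes, no statistic of the per-example Hessians can distinguish a perfect network from one that fails on half of the cube.

Finally, we determine how coherent a flattest minimum can be for two basic targets.

**Corollary 3.6 (Maximal coherence).** Assume (2) and fix $\varepsilon>0$. Each of the following holds with high probability.

1. For XOR labels and $n\ge(4+\varepsilon)d$, the supremum of $\sigma$ over flattest interpolators is $(1+o(1))n/8$. A flattest interpolator maximizes $\sum_i\sigma_i$ if and only if each live neuron is a conjunction fixing exactly $x[1]$ and $x[2]$. Its live neurons then compute XOR on the whole cube.
2. For majority labels with $d$ odd, every flattest interpolator has $\sigma\le(1/2+o(1))d$ and at least $(1-o(1))n/d$ neurons.

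**Discussion.** Majority is computed by the three-neuron network $\mathrm{ReLU}(s+1)-\mathrm{ReLU}(s-1)-\mathrm{ReLU}(1)$, where $s=\sum_kx[k]$. A small network for the target is therefore not enough to produce a highly coherent flattest minimum. What coherence detects is that a few input bits determine the label. The proofs are in Appendices C.9 and C.10.

**Conclusion.** At a flattest minimum, a neuron shared by slightly more examples than it has parameters must be a conjunction. Coherence above $d/2$ thereby becomes a certificate of structure off the training set.

**Limitation.** Our results concern exact trace minimizers and uniform Boolean inputs. We have no quantitative version for approximately flattest minima. The constant $A$ is very large, so the statements are asymptotic, and we report no experiments. Appendix A discusses the scope further.

## A Further Discussion of Scope

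**Pruning is necessary.** A neuron that fires only at one unseen vertex changes neither $S$ nor $\operatorname{Tr}H$. Adding such neurons changes all unseen predictions arbitrarily, so Theorem 3.5(1) cannot hold for the unpruned network.

**Per-example coherence is necessary.** For XOR, use one conjunction for the pattern $x[1]=x[2]=1$ and memorize all other examples. Then $\sigma=(1+o(1))n/8$, but the test error tends to $3/4$. The condition $\sigma\ge(1/2+\varepsilon)d$ forces at least one widely shared conjunction, while the numbers $\sigma_i$ measure how much of the data such neurons cover.

**Dynamics.** We do not claim that SGD or SAM reaches a coherent minimum. At a flattest minimum, $S$ is the Gram matrix of the $g_i$, so $\lambda_{\max}(H)=2R\sigma/n$. The full-batch stability condition $\eta\lambda_{\max}(H)\le2$ is thus an *upper* bound on $\sigma$.

**An open question.** For polynomial $n$, we do not know whether $K$ can be replaced by $d$ in Theorem 3.2.

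## B Related Work

**Flattest minima.** Wen et al. (2023) proved the trace bound behind Lemma 3.1 and constructed the memorizing and four-neuron solutions. Without biases, flatness controls a norm and gives generalization bounds (Wen et al., 2023; Wu and Su, 2023). Vardhan et al. (2026) obtain positive results for Gaussian multi-index data. Liang et al. (2025) relate the generalization of stable minima to how easily halfspaces isolate examples. Our setting is one in which flatness is known to be insufficient, and our conclusion identifies individual neurons exactly.

**Coherence.** Chatterjee (2020) proposed gradient alignment as an explanation of generalization. Dexter et al. (2024) introduced $\sigma$ to study linear stability, and Chang and Khanna (2025) applied it to SAM and to the $(C,r)$ family. Harwani (2026) compares the same family with memorizing solutions in terms of norm and stability. The last two papers analyze explicit networks. To our knowledge, the converse question has not been considered.

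**Random sign polytopes.** Earlier work treats volume (Dyer et al., 1992), low-dimensional faces (Kaibel, 2004), and the number of facets (Bárány and Pór, 2001; Friedland, 2026). Odlyzko (1988) and Kahn et al. (1995) studied whether the span of one random tuple contains further cube vertices, and Ziegler (1999) discusses this question for hyperplanes. We know of no earlier bound of the form $(1+o(1))d$ that holds simultaneously for all facets not inherited from the cube.

**Techniques.** The level-set argument in Lemma C.2 is due to Halász (1977). Exchanging samples for sparse random vectors is the method of Kahn et al. (1995), developed by Tao and Vu (2007). What we add is a version relative to the mass of a small halfspace. Devroye and Lugosi (2008) and Keller and Klein (2017) also prove relative tail estimates on the cube, whereas Lemma C.2 additionally retains the arithmetic structure of the coefficients. The change of measure in Lemma C.3 is in the spirit of Dyer et al. (1992). Appendix C.9 uses the classical combination of greedy covering and Occam's razor (Blumer et al., 1987; Haussler, 1988).

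## C Proofs

### C.1 Definitions and standard facts

Throughout, $x$ is uniform on the cube and $d$ is sufficiently large. For an inequality $a\cdot x\le t$, put

$$p=\Pr(a\cdot x=t),\qquad u=\Pr(a\cdot x\ge t).$$

A *contact* is an index $i$ with $a\cdot x_i=t$. The inequality is *spurious* if it holds at every sample but fails at some vertex of the cube. We use two published results and two elementary facts.

**Fact 1 (Kahn et al., 1995).** For some absolute $c<1$ and all large $m$, a uniform $m\times m$ sign matrix is singular with probability at most $c^m$.

Multiplying the rows $(x_i,1)$ by independent signs shows that $d+1$ uniform vertices affinely span $\mathbb R^d$ with probability at least $1-c^{d+1}$.

**Fact 2 (Kneser, 1956).** Nonempty compact sets $U,U'\subset\mathbb R/\mathbb Z$ satisfy $|U+U'|\ge\min\{1,|U|+|U'|\}$, where $|\cdot|$ is Lebesgue measure.

**Fact 3 (Odlyzko's observation).** Let $Y\in\mathbb R^d$ have independent coordinates whose atoms have mass at most $\alpha$. For an affine subspace $W$, we have $\Pr(Y\in W)\le\alpha^{d-\dim W}$. Indeed, on $W$ some $\dim W$ coordinates determine the others.

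**Fact 4.** Fix sets $U_0\subset U$ with $\Pr(U)>0$. The probability that at least $k$ samples fall in $U$, and that all samples in $U$ lie in $U_0$, is at most $(\Pr(U_0)/\Pr(U))^k$. This follows by conditioning on which samples fall in $U$.

### C.2 Proof for Lemma 3.1

Differentiation gives

$$g_i\cdot g_{i'}=\sum_{j:\,i,i'\in F_j}\big[h_j(x_i)h_j(x_{i'})+v_j^2(x_i\cdot x_{i'}+1)\big].\tag{3}$$

At an interpolator $y_if(x_i)=1$, so

$$\|g_i\|^2-2R=\sum_{j:\,i\in F_j}\big(h_j(x_i)-Ry_iv_j\big)^2 .$$

Hence $\operatorname{Tr}H\ge2R$, with equality exactly under the stated condition.

The following construction attains equality and will be used again. Suppose an affine function $h$ equals $1$ on a set of samples with common label $y$ and is negative on all other samples. Take the neuron with preactivation $\sqrt R\,h$ and output weight $y/\sqrt R$. For each remaining distinct input $x_i$, add the analogous neuron built from $h(x)=x_i\cdot x-d+1$. Using only neurons of the last kind shows that $2R$ is attained whenever an interpolator exists.

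Substituting $h_j(x_i)=Ry_iv_j$ into $y_if(x_i)=1$ and into (3) gives (1), since $S_{ii'}=|g_i\cdot g_{i'}|$. ∎

### C.3 Inequalities in few variables

**Lemma C.1.** With probability at least $1-d^{-2}$, for every $q\ge1$, every spurious inequality with $q$ nonzero coefficients has at most $18q^2\log_2(2d)$ contacts.

*Proof.* Fix a set $J$ of $q$ coordinates and signs $e\in\{-1,1\}^J$. The *pattern* of $x$ is $D(x)=\{k\in J:x[k]\ne e_k\}$, which is a uniform subset of $J$. We identify subsets with their indicator vectors.

Fix also a power of two $b$ with $1\le b\le q$, and a nonempty list $\mathcal B$ of nonempty subsets of $J$ with total size $w$. Define

$$\mathcal A=\{D\subset J:\ D\in\operatorname{aff}\mathcal B,\ |D|\ge b\}.$$

Let $\partial\mathcal A$ consist of the sets obtained by deleting one element from a member of $\mathcal A$. Double counting gives $q|\partial\mathcal A|\ge b|\mathcal A|$. If $\mathcal A\neq\emptyset$, apply Fact 4 with $U=\mathcal A\cup\partial\mathcal A$ and $U_0=\mathcal A\setminus\partial\mathcal A$. The probability that at least $k$ samples have pattern in $\mathcal A$ and none has pattern in $\partial\mathcal A$ is at most

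$$\left(\frac{|\mathcal A|}{|\mathcal A|+|\partial\mathcal A|}\right)^k\le(1+b/q)^{-k}\le2^{-bk/q}.$$

There are at most $(2d)^w$ lists of total size $w$, as one sees by writing their elements in order and marking the end of each set. For given $q,w$, there are therefore at most $(2d)^{2(q+w)}$ choices of $(J,e,b,\mathcal B)$. A union bound shows that, outside an event of probability at most $\sum_{q,w\ge1}(2d)^{-(q+w)}\le d^{-2}$, all choices satisfy

$$\partial\mathcal A\text{ contains no sample pattern}\ \Longrightarrow\ \#\{i:D(x_i)\in\mathcal A\}\le\frac{3q}{b}(q+w)\log_2(2d).\tag{4}$$

Now take a spurious inequality with support $J$, and let $e=\operatorname{sign}a$ on $J$. Then

$$a\cdot x=\|a\|_1-2\sum_{k\in D(x)}|a_k|,\qquad t<\|a\|_1.$$

In particular, contact patterns are nonempty. Scan them in order of increasing size and greedily extract an affine basis $D_1,\dots,D_m$. They lie in a hyperplane of $\mathbb R^J$, so $m\le q$.

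For each power of two $b\le q$, let $\mathcal B_b$ list the basis elements of size less than $2b$, and let $w_b$ be its total size. The corresponding family $\mathcal A_b$ contains all contact patterns with size in $[b,2b)$. If $\mathcal B_b$ is empty, there are no such patterns. Every member of $\mathcal A_b$ lies on the hyperplane. Every member of $\partial\mathcal A_b$ therefore violates the inequality, and (4) applies. Summing over powers of two,

$$\sum_b\frac{q+w_b}{b}\le2q+\sum_{l=1}^m|D_l|\sum_{b>|D_l|/2}\frac1b\le6q .$$

The claimed bound follows. ∎

### C.4 A relative Littlewood–Offord inequality

Let $N$ be a positive even integer, $M=2000$, and $\theta=1/(6NM^2)$. Let $Y\in\{-1,0,1\}^d$ have independent coordinates, each equal to $0$ with probability $1-\theta$ and to each sign with probability $\theta/2$. Write $\nu(a)=\Pr(a\cdot Y=0)$.

**Lemma C.2.** Suppose $a\in\mathbb Z^d$ has $q\ge31/\theta$ nonzero coordinates, and $u\ge e^{-N}$. Then $p\le u\,\nu(a)/8$.

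*Proof.* **Step 1: splitting into blocks.** Partition the coordinates into $N$ possibly empty blocks $T_j$. Define

$$Z_j=\sum_{k\in T_j}a_kx[k],\qquad G_j(z)=\Pr(Z_j\ge z),\qquad\rho_j=\max_z\Pr(Z_j=z),$$

and let $\bar\rho$ be the average of the $\rho_j$. Call block $j$ *high* if $G_j(Z_j)<e^{-4}$. These events are independent, and each has probability at most $e^{-4}$.

Put $Z_j'=a\cdot x-Z_j$. Conditioning on $Z_j'$ and using Markov's inequality,

$$\Pr(a\cdot x=t,\ j\text{ not high})\le\rho_j\Pr\big(G_j(t-Z_j')\ge e^{-4}\big)\le e^4\rho_j\,\mathbb E\,G_j(t-Z_j')=e^4\rho_ju .$$

Summing over $j$, the probability that $a\cdot x=t$ and at least $N/2$ blocks are not high is at most $2e^4\bar\rho u$.

For the remaining case, fix $j$ with $\rho_j\le\bar\rho$. At least $N/2$ of the other blocks must be high, which has probability at most $2^Ne^{-2N}\le u$. Given those other blocks, the event $a\cdot x=t$ has probability at most $\bar\rho$. Altogether,

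$$p\le(2e^4+1)\bar\rho u\le111\,\bar\rho u .$$

**Step 2: averaging the partition.** Fourier inversion for the integer variable $\sum_{k\in T_j}a_k(x[k]+1)/2$ gives

$$\rho_j\le\int_0^1\prod_{k\in T_j}|\cos(\pi a_k\xi)|\,d\xi .$$

Assign the coordinates to blocks independently and uniformly, and set $\varphi(\xi)=\sum_k\sin^2(\pi a_k\xi)$. The expected product is $\prod_k\big(1-(1-|\cos(\pi a_k\xi)|)/N\big)$. Since $1-|\cos|\ge\frac12\sin^2$, we obtain

$$p\le111\,u\int_0^1e^{-\varphi(\xi)/(2N)}\,d\xi.\tag{5}$$

**Step 3: level sets.** Let $\Lambda(z)=\{\xi\in\mathbb R/\mathbb Z:\varphi(\xi)\le z\}$. The function $\sqrt\varphi$ is subadditive, so the $M$-fold sumset of $\Lambda(z)$ lies in $\Lambda(M^2z)$. The mean of $\varphi$ is $q/2$. If $M^2z<q/2$, it follows that $|\Lambda(M^2z)|<1$, and Fact 2 gives $|\Lambda(z)|\le|\Lambda(M^2z)|/M$. Splitting the next integral at $z=q/(4NM^2)=3\theta q/2$,

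$$\int_0^1e^{-\varphi/(2N)}\,d\xi=\int_0^\infty e^{-z}|\Lambda(2Nz)|\,dz\le\frac1M\int_0^1e^{-3\theta\varphi}\,d\xi+e^{-3\theta q/2}.$$

Both terms on the right are at most $\nu(a)/M$. For the first, use

$$\nu(a)=\int_0^1\prod_k\big(1-2\theta\sin^2(\pi a_k\xi)\big)\,d\xi\ge\int_0^1e^{-3\theta\varphi}\,d\xi .$$

For the second, use $\nu(a)\ge(1-\theta)^q\ge e^{-5\theta q/4}$ and $e^{-\theta q/4}\le e^{-31/4}<1/M$. Now (5) gives $p\le222\,u\,\nu(a)/2000\le u\,\nu(a)/8$. ∎

### C.5 Halfspaces with many contacts are not too small

**Lemma C.3.** With probability at least $1-(\sqrt2/n)^d$, every inequality with at least $d$ contacts has $u\ge e^{-34L}$.

*Proof.* Let $z$ be the average of $d$ samples with fixed distinct indices. The coordinates of $\sqrt d\,z$ are independent and $1$-subgaussian, so $\mathbb E\,e^{d\|z\|^2/4}\le2^{d/2}$. Apply Markov's inequality and a union bound over at most $n^d$ index sets. With the stated probability, all these averages satisfy $\|z\|^2\le8L$.

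Take $z$ to be an average of $d$ contacts, so that $a\cdot z=t$. Form $z'$ by replacing each coordinate with $|z_k|>1/2$ by $\operatorname{sign}a_k$, where $\operatorname{sign}0=1$. Then $a\cdot z'\ge t$ and $\|z'\|^2\le32L$. Let $\Pr'$ be the product measure on the cube with mean $z'$.

Under $\Pr'$, the variable $Z=a\cdot(x-z')$ is a sum of independent centered terms. Each term is either zero or has kurtosis $(1+3z_k^2)/(1-z_k^2)<3$. Hence $\mathbb E'Z^4\le3(\mathbb E'Z^2)^2$, and Hölder's inequality gives $(\mathbb E'|Z|)^2\ge\mathbb E'Z^2/3$. Since $\mathbb E'Z_+=\mathbb E'|Z|/2$, Cauchy–Schwarz yields $\Pr'(Z\ge0)\ge1/12$. This also holds trivially if $Z=0$ almost surely.

The density of $\Pr'$ with respect to the uniform measure has second moment $\prod_k(1+z_k'^2)\le e^{32L}$. Another application of Cauchy–Schwarz gives $1/144\le u\,e^{32L}$, which suffices for $n\ge12$. ∎

### C.6 Proof for Theorem 3.2

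**Reduction to facets.** By Fact 1, we may assume that the sample polytope is full-dimensional. By Farkas' lemma, an affine function $h$ that is nonpositive on it is a nonnegative combination of the facet functions $a\cdot x-t$, minus a nonnegative constant. Wherever $h$ vanishes at a sample, so does every facet function with a positive coefficient. If $h$ is positive at a cube vertex, so is one of these facet functions. It is therefore enough to bound the contacts of spurious facets.

A facet hyperplane is affinely spanned by its contacts, and its normal can be taken to be integral. Set $N=2\lceil17L\rceil$, so that $1/\theta=O(L)$. By Lemma C.1, spurious facets with fewer than $31/\theta$ nonzero coefficients have $O(L^2\log d)$ contacts.

**Facets in many variables.** On the event of Lemma C.3, all other facets satisfy $p/u\le\nu(a)/8$ by Lemma C.2. Choosing the integer $s\ge0$ with $e^{-s-1}<\nu(a)\le e^{-s}$, we get

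$$\nu(a)>e^{-s-1},\qquad p/u\le\gamma_s:=e^{-s}/8.\tag{6}$$

Let $K_1=d+\lceil3L/\theta\rceil$. Let $\mathcal E_s$ be the event that the polytope is full-dimensional and some facet satisfying (6) has at least $K_1$ contacts. We bound its unconditional probability.

Put $m=\min\{d,\lceil(s+2)/\theta\rceil\}$. Draw independent copies $Y_1,\dots,Y_{d-m}$ of $Y$, independently of the sample. On $\mathcal E_s$, select a witnessing facet by a fixed rule, with hyperplane $V$ and normal $a$. Let $\mathcal E_s'$ be the event that $\mathcal E_s$ holds and that the $Y_l$ are linearly independent and lie in $a^\perp$.

We first bound $\Pr(\mathcal E_s')$ from below. If $m<d$, Fact 3 shows that each $Y_l$ lies in the span of its predecessors with conditional probability at most $(1-\theta)^m\le e^{-s-2}$. It thus lies in $a^\perp$ and outside that span with conditional probability at least $e^{-s-1}-e^{-s-2}\ge\gamma_s$. So, including the trivial case $m=d$,

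$$\Pr(\mathcal E_s')\ge\gamma_s^{\,d-m}\Pr(\mathcal E_s).\tag{7}$$

We next bound it from above. On $\mathcal E_s'$, let $W$ be the span of the $Y_l$. The image of $V$ in $\mathbb R^d/W$ has dimension $m-1$ and is affinely spanned by the images of the contacts. Hence

$$V=\operatorname{aff}\{x_i:i\in I\}+W$$

for some set $I$ of $m$ contacts.

Fix $I$, and condition on the $Y_l$ and on $(x_i)_{i\in I}$. This determines the candidate $V$. It contributes only if it is a hyperplane, and only through those of its two sides for which $p/u\le\gamma_s$. The other samples are still independent and uniform. At least $K_1-m$ of them must lie on $V$, and none may lie strictly on the chosen side. By Fact 4 and a union bound,

$$\Pr(\mathcal E_s')\le2n^m\gamma_s^{\,K_1-m}.\tag{8}$$

Combine (7) and (8), using $\gamma_s\le e^{-s-2}$ and $m\le2(s+2)/\theta$:

$$\Pr(\mathcal E_s)\le2n^m\gamma_s^{\,K_1-d}\le2e^{-(s+2)L/\theta}.$$

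The sum over $s\ge0$ is $o(d^{-2})$, as are the failure probabilities in Fact 1 and Lemma C.3. With probability at least $1-2/d^2$, every spurious facet therefore has at most $\max\{K_1,O(L^2\log d)\}$ contacts. Since $K_1=d+O(L^2)$, this is at most $K$ for a suitable $A$. ∎

### C.7 Proof for Theorem 3.3

Let $|F_j|>K$ and write $h(x)=h_j(x)/(R|v_j|)=a\cdot x+a_0$. By Lemma 3.1, $h=1$ on $F_j$ and $h\le0$ on the other samples. Theorem 3.2, applied to $h-1$, shows that the maximum of $h$ on the cube is $1$. Let $J$ be the support of $a$ and let $e_k=\operatorname{sign}a_k$. The maximum is attained exactly on the subcube

$$Q=\{x:x[k]=e_k\text{ for all }k\in J\}.$$

For $k\in J$, let $Q_k$ be obtained from $Q$ by flipping coordinate $k$. The affine function

$$1-e_kx[k]+2\sum_{l\in J\setminus\{k\}}(e_lx[l]-1)$$

is $0$ on $Q$, is $2$ on $Q_k$, and is negative at all other vertices. Since $Q$ contains more than $K$ samples, Theorem 3.2 forces $Q_k$ to contain a sample.

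At that sample $h=1-2|a_k|\neq1$, so $1-2|a_k|\le0$. Every vertex outside $Q$ has $h\le1-2|a_k|$ for some $k\in J$. Thus $\mathrm{ReLU}(h)$ is the indicator of $Q$. ∎

### C.8 Proof for Theorem 3.4

Let $Q=\{x:x[1]=x[2]=1\}$. It suffices to find an affine function $\ell$ that is nonpositive at the samples in $Q$, vanishes at the required number of them, and is positive somewhere in $Q$. Indeed, for $B$ large and then $B'$ large,

$$h=1+B\ell+B'(x[1]+x[2]-2)$$

equals $1$ at those samples and is negative at all others. It also exceeds $1$ at some vertex, so its neuron is not a conjunction. Appendix C.2 completes this neuron to a flattest interpolator.

**The bound $d-2$.** With high probability $Q$ contains at least $d-1$ samples, and by Fact 1 they affinely span it. They miss a vertex of $Q$ because $n<2^{d-2}$. Within the affine hull of $Q$, take $\ell$ to define a facet of their convex hull that separates this vertex. This facet contains at least $d-2$ samples.

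**The bound $L^2\log d/400$.** We may assume $L\ge d^{0.4}$, since otherwise the first bound is larger. Let $q$ be the largest integer for which $\omega=2^{-q-2}$ satisfies $n\omega\ge L\log d/200$. Then $n\omega<L\log d/100$ and $L\le q\le2L$.

Among the $q$-subsets of $\{3,\dots,d\}$, a fraction at most $2^q(q/(d-2))^{q/2}$ meet a given one in more than $q/2$ elements. A maximal family $\mathcal J$ with pairwise intersections at most $q/2$ therefore has

$$|\mathcal J|\ge\left(\frac{d-2}{4q}\right)^{q/2}\ge d^{L/25},$$

where we used $q\le2d^{0.9}$.

For $J\in\mathcal J$, let $Q_J=\{x\in Q:x[k]=1\text{ for all }k\in J\}$. It contains no sample with probability

$$\pi_0=(1-\omega)^n\ge e^{-2n\omega}\ge d^{-L/50}.$$

Two distinct such subcubes intersect in mass at most $\omega2^{-q/2}$. Both are empty of samples with probability at most

$$(1-2\omega+\omega2^{-q/2})^n\le\pi_0^2\exp(2n\omega2^{-q/2})=(1+o(1))\pi_0^2 .$$

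Since $|\mathcal J|\pi_0\to\infty$, Chebyshev's inequality shows that some $Q_J$ is empty with high probability.

The vertices of $Q$ with exactly one negative coordinate in $J$ have mass $q\omega$. By Chernoff's inequality, for all $J$ simultaneously they contain at least $nq\omega/2\ge L^2\log d/400$ samples, except with probability $d^qe^{-nq\omega/8}=o(1)$. For an empty $Q_J$, take $\ell(x)=\sum_{k\in J}x[k]-(q-2)$. ∎

### C.9 Proof for Theorem 3.5

**Preliminary events.** Under (2) we have $K=(1+o(1))d$. We work on the event of Theorem 3.2 and on two further events of high probability.

First, Hoeffding's inequality gives $|x_i\cdot x_{i'}|\le3\sqrt{dL}=o(d)$ for all $i\ne i'$. By (1), uniformly over sets $F$ containing $i$,

$$s_i(F):=\sum_{i'\in F}\kappa_{ii'}=\big(\tfrac12+o(1)\big)(|F|+1),\qquad\sigma_i=\sum_{j:\,i\in F_j}\mu_j\,s_i(F_j).\tag{9}$$

Second, let $\mathcal Q$ be the family of subcubes of codimension at most $C_0=\lceil\log_2n\rceil+1$. Then $\log|\mathcal Q|=O(L\log d)=o(d)$. A subcube of codimension $C_0$ contains more than $K$ samples with probability at most $(n2^{-C_0})^K\le2^{-K}$. By a union bound, every subcube containing more than $K$ samples belongs to $\mathcal Q$.

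**Part 1.** We may assume $\tau\le n$, since otherwise $\beta=1$. Call a neuron *large* if $|F_j|>K$, and let $G=\{i:\sigma_i\ge\tau\}$. For $i\in G$, (9) gives

$$\sum_{j:\,i\in F_j}\mu_j|F_j|\ge(2-o(1))\tau .$$

The neurons that are not large contribute at most $K\le(2+o(1))\tau/(1+2\varepsilon)$. Hence

$$\sum_{j\text{ large}:\ i\in F_j}\mu_j|F_j|\ge\varepsilon\tau\qquad(i\in G).$$

By (1), the weights $\mu_j|F_j|/n$ sum to $1$. Averaging with these weights shows that, for every $U\subset G$, some large neuron fires on at least $\varepsilon\tau|U|/n$ members of $U$.

The pruning rule repeatedly keeps the large neuron that covers the most uncovered members of $G$. It covers $G$ in at most $T=\lceil2nL/(\varepsilon\tau)\rceil$ steps, because $ne^{-2L}<1$. Let $f^\circ$ consist of the kept neurons. By Theorem 3.3, they are conjunctions, and their subcubes belong to $\mathcal Q$.

Let $E$ be the set of pairs $(x,y)$ such that $x$ lies in no kept subcube, or lies in a kept subcube with $\operatorname{sign}v_j\neq y$. Outside $E$ we have $yf^\circ(x)>0$. By Lemma 3.1, only uncovered training examples can lie in $E$, so at most $\beta n$ do.

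For a fixed set $E$, the number $n_E$ of examples in it satisfies $\mathbb E\,e^{-n_E}\le e^{-n\Pr(E)/2}$. Thus $\Pr(E)\le2(n_E+z)/n$, except with probability $e^{-z}$. Put $\Gamma=2|\mathcal Q|+1$. At most $\Gamma^T$ sets $E$ arise from lists of at most $T$ signed subcubes. Take $z=2T\log\Gamma$ and a union bound over these sets and all $T\ge1$. The failure probability is at most $\sum_T\Gamma^{-T}=o(1)$, and otherwise

$$\Pr(yf^\circ(x)\le0)\le2\beta+\frac{4T\log\Gamma}{n}=2\beta+O\!\left(\frac{L^2\log d}{\varepsilon\tau}\right).$$

**Part 2.** For $e\in\{-1,1\}^C$, let $Q_e$ be the subcube whose first $C$ coordinates equal $e$. We have $C=o(\sqrt d)$ and $n2^{-C}\ge\varepsilon d$. By Chernoff's inequality, with high probability every $Q_e$ contains $(1+o(1))n2^{-C}$ samples.

Their affine hull $V_e$ has dimension at most $(1-\varepsilon/2)d$. By Fact 3, it contains at most a fraction $2^{C-\varepsilon d/2}=o(1)$ of $Q_e$. A generic affine function $\ell_e$ vanishing on $V_e$ is nonzero at every vertex outside $V_e$. After changing its sign and scale, we have $\ell_e<-1$ on at least half of $Q_e\setminus V_e$. Use the neurons

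$$h_e(x)=\sqrt R\Big(1+\ell_e(x)+B\sum_{k\le C}(e_kx[k]-1)\Big),\qquad v_e=e_1e_2/\sqrt R,$$

with $B$ large enough that $h_e<0$ at all vertices outside $Q_e$.

The active sets, the activations on the training set, and the output weights agree with those of the $(C,r)$-solution. So do all the gradients $g_i$. The network is therefore a flattest interpolator with the same $H_i$, and (9) gives the stated values of $\sigma_i$. On a fraction at least $1/2-o(1)$ of the cube no neuron fires, and there every subnetwork outputs zero. ∎

### C.10 Proof for Corollary 3.6

We use the preliminary events of Appendix C.9. Call a subcube *mixed* if each label has conditional probability at least $1/3$ on it. A given mixed subcube contains more than $K$ samples, all with the same label, with probability at most $2(2/3)^K$. Since $|\mathcal Q|=e^{o(d)}$, with high probability no large neuron of any flattest interpolator has a mixed subcube.

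**Majority.** Every member of $\mathcal Q$ has codimension $o(\sqrt d)$ and is therefore mixed, by the central limit theorem. Thus $|F_j|\le K$ for every neuron. Equation (9) gives $\sigma\le\max_i\sigma_i\le(1/2+o(1))d$. The active sets cover all examples, so there are at least $n/K$ neurons.

**XOR.** Call the four subcubes that fix exactly $x[1],x[2]$ *quadrants*. A subcube that is not mixed lies in a quadrant. Let $P_i$ be the set of examples in the quadrant of $x_i$. With high probability, for every $i$,

$$|P_i|=(1+o(1))n/4\ge(1+\varepsilon/5)d,$$

and no coordinate $k\ge3$ is constant on $P_i$.

Let $i\in F_j$. If $|F_j|\le K$, then $s_i(F_j)<s_i(P_i)$ by (9). Otherwise $F_j\subset P_i$, and the positivity of $\kappa$ gives $s_i(F_j)\le s_i(P_i)$, with equality only if $F_j=P_i$. Consequently

$$\sigma_i\le s_i(P_i)=(1+o(1))n/8 .$$

The $(2,r)$-solution attains equality for every $i$, which proves the claim about $\sigma$.

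It also follows that $\sum_i\sigma_i$ is maximal exactly when every nonempty $F_j$ is one of the sets $P_i$. Such a neuron is large, so it is a conjunction whose subcube lies in a quadrant and contains all samples of that quadrant. No further coordinate is constant on these samples, so the subcube is the whole quadrant. By (1), the masses on each quadrant sum to $1$. The live neurons therefore compute $x[1]x[2]$ everywhere. ∎
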